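# Complexity analysis of primal-dual interior-point methods for convex quadratic programming with a randomly perturbed cost: a square-root dependence on log(n/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primal-dual interior-point methods (IPMs) for convex quadratic programming (CQP) problems in $n$ variables for which $x=s=e$ is feasible. The constraints and the Hessian are otherwise arbitrary. Only the linear cost is perturbed, by independent random variables in $[-\frac12,\frac12]$ with densities at most $1/\sigma$. We prove that a large-update method based on a parameterized kernel function (KF) finds an $\varepsilon$-solution of the perturbed problem in $\mathbf O\big(\sqrt{n\log\frac n\sigma\log\frac n\varepsilon}+\log\frac n\varepsilon\big)$ expected iterations. With adaptive barrier updates the additive term disappears, and the expected number of iterations is also $\mathbf O\big(n\log\frac n\sigma+n\log\log\frac{2n}\varepsilon\big)$, while the worst-case bound remains $\mathbf O\big(\sqrt n\log\frac n\varepsilon\big)$. No condition number enters these bounds. We also deduce a two-tolerance bound for unperturbed problems.

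*Keywords*: Convex quadratic programming, kernel function, interior-point methods, large-update methods, smoothed analysis.
*AMS Subject Classification 2010*: 90C20, 90C25, 90C51.

## 1 Introduction

We consider the CQP problem
$$\min\Big\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}\tag{P}$$
together with its dual
$$\max\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty-Qx+s=c,\ s\ge0\Big\}.\tag{D}$$
Here $Q$ is symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$ has rank $m\ge1$, and $n\ge2$. For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a strictly feasible triple $(x,y,s)$ with $x^Ts\le\varepsilon$.

Following the normalization in [5], we assume throughout that $x=s=e$ is feasible for a given cost vector $\bar c$. The cost in (P) is
$$c=\bar c+\xi,\qquad \|\xi\|_\infty\le\tfrac12,$$
so $(x,s)=(e,e+\xi)$ is strictly feasible. We call the cost *$\sigma$-smoothed* if the $\xi_i$ are independent and have densities bounded by $1/\sigma$. This forces $\sigma\le1$.

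Monteiro and Adler [12] obtained the small-update bound $\mathbf O(\sqrt n\log\frac n\varepsilon)$ for CQP. For large updates, the KFs of Peng, Roos and Terlaky [15] and of Bai, El Ghami and Roos [3] lead to $\mathbf O(\sqrt n\log n\log\frac n\varepsilon)$. Bouhenache, Chikouche, Touil and Fathi-Hafshejani [5, Theorem 2] reached these two bounds for CQP with a hyperbolic KF. Ai and Zhang [1] attained $\mathbf O(\sqrt n\log\frac n\varepsilon)$ in a wide neighborhood. To our knowledge, this is the best published worst-case count of Newton steps in terms of $n$ and $\varepsilon$. The recent method [19] for linear programming (LP) has fewer iterations, but each one solves a nonlinear fixed-point equation.

Known ways of weakening the dependence on $\varepsilon$ involve further properties of the data. For LP, the bounds in [7,13,17] contain a condition number of $A$, and those in [2] contain the straight line complexity. For special classes of CQP, the bounds in [6,9] contain encoding lengths of matrices. The smoothed analyses of IPMs in [8,16] concern LP and perturb the constraint matrix as well. Their bounds can be smaller than ours, but such a perturbation changes the feasible set and removes its degeneracy. Perturbing a single data vector has been used for the simplex method [10].

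Our goal is to improve the bound of [5] when only the cost is smoothed. The feasible set is untouched, so it may be degenerate and arbitrarily ill conditioned. Table 1 summarizes the results, where
$$r=\operatorname{rank}\begin{pmatrix}A\\Q\end{pmatrix}\le n.$$

Table 1: Numbers of Newton steps needed for an $\varepsilon$-solution.

| Method | Cost vector | Order of the bound | Ref. |
|---|---|---|---|
| Large updates, hyperbolic KF | any | $\sqrt n\log n\log\frac n\varepsilon$ | [5] |
| Small updates; wide neighborhood | any | $\sqrt n\log\frac n\varepsilon$ | [12], [1] |
| Large updates, KF (6) | smoothed, in expectation | $\sqrt{n\log\frac n\sigma\log\frac n\varepsilon}+\log\frac n\varepsilon$ | Corollary 1 |
| Adaptive updates | smoothed, in expectation | $\min\big\{\sqrt{n\log\frac n\sigma\log\frac n\varepsilon},\ \sqrt{nr}\,(\log\frac n\sigma+\log\log\frac{2n}\varepsilon)\big\}$ | Theorem 2 |

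The last bound is $o(\sqrt n\log\frac n\varepsilon)$ whenever $\log\frac n\sigma=o(\log\frac n\varepsilon)$. For example, if $\sigma=n^{-10}$ and $\varepsilon=2^{-n}$, the first two rows give $n^{3/2}\log n$ and $n^{3/2}$, while the last two give $n\sqrt{\log n}$. As far as we know, these bounds are new even for LP. We do not improve the worst-case bound for the duality gap alone. For unperturbed problems, Corollary 2 gives an improvement for a finer, componentwise notion of accuracy.

Several ingredients come from earlier work. The direction induced by our KF is of the type introduced in [1], and the adaptive algorithm is that of Mizuno, Todd and Ye [11] (see also [18]). Lemma 2 is an isolation argument in the spirit of [4]. Bounding a path length by a geometric mean goes back to Nesterov and Nemirovski [14]. Lemma 8 adapts the singular-value counting of [2], and the doubly logarithmic count follows an idea of [13].

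Section 2 recalls the generic algorithm. Section 3 presents the KF and describes the central path for a smoothed cost. Section 4 treats the step size, and Section 5 derives the large-update bound. Section 6 deals with adaptive updates, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the all-ones vector and $e^{(i)}$ for the $i$th unit vector. Products, quotients, maxima and positive parts $u^+$ of vectors are taken componentwise. Logarithms are natural and arithmetic is exact.

## 2 Preliminaries

We suppress $y$ and write $z=(x,s)$. The pairs satisfying the equality constraints of (P) and (D) form a translate $\mathcal Z$ of the $n$-dimensional space
$$\mathcal L=\{(u,\,Qu-A^Ty):\ Au=0,\ y\in\mathbb R^m\}.$$
Since $Q$ is positive semidefinite,
$$u^Tu'\ge0\qquad\text{for all }(u,u')\in\mathcal L.\tag{1}$$
Suppose that $(x,s)\ge0$ is feasible for the cost $c$ and that $(x',s')\ge0$ is feasible for $c+\lambda e^{(i)}$. Applying (1) to $(x-x',\,s-s'+\lambda e^{(i)})$ gives
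$$0\le x^Ts'+s^Tx'\le x^Ts+x'^Ts'+\lambda(x_i-x_i').\tag{2}$$

Strict feasibility guarantees that optimal pairs exist. It also guarantees, for each $\mu>0$, a unique positive $z(\mu)\in\mathcal Z$ with $x(\mu)s(\mu)=\mu e$. These points form the central path, which is a smooth curve.

For a strictly feasible $z$ and $\mu>0$, put
$$w=\frac{xs}\mu,\qquad v=\sqrt w,\qquad \bar w=\frac{e^Tw}n.$$
Each Newton step solves, for some $p\in\mathbb R^n$, the system
$$(\Delta x,\Delta s)\in\mathcal L,\qquad s\Delta x+x\Delta s=\mu p.\tag{3}$$
The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=p/v$. Let $\pi=d_xd_s$. After a step of size $\alpha$,
$$w_+=w+\alpha p+\alpha^2\pi.\tag{4}$$
From (1) we get
$$e^T\pi\ge0,\qquad 2\|\pi\|\le2\|\pi\|_1\le\|d_x\|^2+\|d_s\|^2\le\|p/v\|^2.\tag{5}$$

A KF $\psi$ defines the proximity function $\Psi(v)=\sum_i\psi(v_i)$ and the right-hand side $p=-v\nabla\Psi(v)$. The following is the generic algorithm of [5] with threshold $\tau=n$, except that we start at $\mu=\frac12$ and stop on the actual duality gap.

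**Algorithm 1** (large updates). Input: $\varepsilon$ and a fixed $\theta\in(0,1)$.

1. Set $(x,s):=(e,e+\xi)$ and $\mu:=\frac12$.
2. While $x^Ts>\varepsilon$, perform an outer iteration:
   - set $\mu:=(1-\theta)\mu$;
   - while $\Psi(v)>n$, perform an inner iteration: solve (3) with $p=-v\nabla\Psi(v)$ and set $z:=z+\alpha\Delta z$, with $\alpha$ given by (10).

## 3 The parameterized KF and the central path

Let $\psi_c(t)=\frac{t^2-1}2-\log t$. For $1\le\kappa\le\sqrt n$, define
$$\psi_\kappa(t)=\begin{cases}\kappa\,\psi_c(t),&0<t\le1,\\ \psi_c(t),&t\ge1.\end{cases}\tag{6}$$
This function is strictly convex and continuously differentiable, has its minimum $0$ at $t=1$, and tends to infinity at $0$ and at $\infty$. We shall not need its second derivative. It yields
$$p=e-w+(\kappa-1)(e-w)^+.\tag{7}$$
Put $\phi=\|(e-w)^+\|$.

**Lemma 1.** *Let $\phi\le\frac12$. If $\Psi(v)\le n$, then $\bar w\le5$. If $\Psi(v)>n$, then $\bar w\ge2$ and $\|\pi\|_1\le n\bar w$.*

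*Proof.* Jensen's inequality gives $\Psi(v)\ge\frac n2(\bar w-1-\log\bar w)$, which proves the first claim.

Every $w_i$ is at least $\frac12$, and $u-1-\log u\le(1-u)^2$ on $[\frac12,1]$. Hence
$$\Psi(v)\le\tfrac\kappa2\phi^2+\tfrac12e^T(w-e)^+\le\tfrac n8+\tfrac n2\big(\bar w-\tfrac12\big)\le\tfrac n2\bar w.$$
So $\Psi(v)>n$ implies $\bar w\ge2$. Finally, $\|p/v\|^2\le n\bar w+2\kappa^2\phi^2\le2n\bar w$, and (5) applies. □

### 3.1 The central path for a smoothed cost

Fix $0<\mu_*\le\frac1{2n}$ and put $T=\log(1/\mu_*)$. For an optimal solution $x^*$ of (P), define $\hat z=(\hat x,\hat s)$ by
$$\hat x(\mu)=\max\{x^*,\mu e\},\qquad \hat s(\mu)=\mu e/\hat x(\mu).$$
We call the problem *$\Gamma$-regular* if, for every optimal $x^*$,
$$\Gamma^{-1}\hat z(\mu)\le z(\mu)\le\Gamma\hat z(\mu)\qquad\text{for all }\mu\in[\mu_*,1].\tag{8}$$

**Lemma 2.** *Let the cost be $\sigma$-smoothed and let $0<\varrho\le1$. With probability at least $1-\varrho$, the problem is $\Gamma$-regular for $\Gamma=12n^2T/(\varrho\sigma)$.*

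*Proof.* For any perturbation with $\|\xi\|_\infty\le\frac34$, inequality (2) with $\lambda=0$ and $(x',s')=(e,e+\xi)$ gives
$$\tfrac14e^Tx+e^Ts\le x^Ts+\tfrac74n.$$
Thus optimal solutions satisfy $x\le7ne$, and $s(\mu)\le3ne$ for $\mu\le1$.

Put $\eta=\varrho\sigma/(6nT)\le\frac14$, so that $\Gamma=2n/\eta$. Fix $i$ and condition on all $\xi_j$ with $j\ne i$. For $|\lambda|\le\frac34$, let $f(\lambda)$ be the maximum of $x_i$ over the optimal set when $\xi_i=\lambda$. By (2), $f$ is nonincreasing. So is $g=\log\max\{f,\mu_*\}$, whose values lie in an interval of length $T+\log(7n)\le3T$. Therefore
$$\int_{-1/2}^{1/2}\big(g(\lambda-\eta)-g(\lambda+\eta)\big)\,d\lambda\le6\eta T.$$
By Markov's inequality, $g(\xi_i-\eta)-g(\xi_i+\eta)>1$ has probability at most $6\eta T/\sigma=\varrho/n$. With probability at least $1-\varrho$, this occurs for no $i$. Assume so, and let $x^*$ be optimal.

By (2), $f(\xi_i+\eta)\le x_i^*$, and hence $f(\xi_i-\eta)\le3\max\{x_i^*,\mu_*\}$. Now apply (2) with $\lambda=-\eta$ to $z(\mu)$ and an optimal pair for the cost $c-\eta e^{(i)}$. This gives
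$$x_i(\mu)\le f(\xi_i-\eta)+\frac{n\mu}\eta\le\Big(3+\frac n\eta\Big)\hat x_i(\mu)\le\Gamma\hat x_i(\mu).$$
For the lower bound, (2) with $\lambda=0$ gives $x_i(\mu)\ge x_i^*/n$, and also $x_i(\mu)=\mu/s_i(\mu)\ge\mu/(3n)$. This proves (8) for $x(\mu)$. Taking reciprocals proves it for $s(\mu)$. □

The following notation exploits (8). Given $B\subseteq\{1,\dots,n\}$, split any pair $z$ into two $n$-vectors:
$$(z^{\rm I}_i,z^{\rm II}_i)=\begin{cases}(x_i,s_i),&i\in B,\\(s_i,x_i),&i\notin B.\end{cases}$$
For a solution of (3), put $a=-\Delta z^{\rm I}/z^{\rm I}$. Then $\Delta z^{\rm II}/z^{\rm II}=p/w+a$, so
$$\pi=-ap-wa^2.\tag{9}$$
Unless stated otherwise, we fix an optimal $x^*$ and take
$$B=B(\mu)=\{i:\ x_i^*>\mu\}.$$
As $\mu$ decreases, each index enters $B(\mu)$ at most once and never leaves. Before it enters, $\hat z_i^{\rm I}=1$. Afterwards, $\hat z_i^{\rm I}=x_i^*$.

## 4 An estimation for the step size

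In this section and the next, Algorithm 1 uses $\psi_\kappa$, and implied constants depend only on $\theta$. Put
$$R=\frac5{1-\theta},\qquad\gamma=\frac1{5R^3},\qquad\mu_*=\frac\varepsilon{Rn},$$
so that $T=\mathbf O(\log\frac n\varepsilon)$. The step size is
$$\alpha=\frac{\gamma\kappa}{\kappa^2+\|\pi\|}.\tag{10}$$
It satisfies
$$\alpha\le\alpha\kappa\le\gamma,\qquad\alpha\|\pi\|\le\gamma\kappa,\qquad\alpha^2\|\pi\|\le\gamma^2.\tag{11}$$
Sums without an index run over all inner iterations of the whole algorithm.

**Lemma 3.** *Before and after each inner iteration, $z$ is strictly feasible, $\phi\le\frac12$, $\bar w\le R$ and $\mu\ge\mu_*$. Moreover,*
$$\phi_+\le(1-\alpha\kappa)\phi+\alpha^2\|\pi\|.\tag{12}$$
*The algorithm terminates, and $\sum\alpha\le16T$.*

*Proof.* We argue by induction. Initially $e\le w\le3e$, so $\phi=0$ and $\Psi(v)\le n$.

An outer iteration begins with $\Psi(v)\le n$ and $x^Ts>\varepsilon$. By Lemma 1, $\bar w\le5$, and hence $\mu>\varepsilon/(5n)$. The update divides $w$ by $1-\theta$. It does not increase $\phi$, and it leaves $\bar w\le R$ and $\mu\ge\mu_*$.

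In an inner iteration, (4) and (7) give
$$(e-w_+)^+\le(1-\alpha\kappa)(e-w)^++\alpha^2|\pi|.$$
This proves (12), and then $\phi_+\le\frac12$ by (11). The same estimate holds for every shorter step. So no product $x_is_i$ vanishes along the step, and strict feasibility is preserved.

By Lemma 1, $\bar w\ge2$ and $e^T\pi\le n\bar w$. Also $\kappa\,e^T(e-w)^+\le n/2$. Thus
$$\bar w_+\le\bar w-\alpha\big(\bar w-\tfrac32\big)+\alpha^2\bar w\le\big(1-\tfrac\alpha8\big)\bar w.$$
The gap $x^Ts$ is therefore multiplied by at most $1-\alpha/8$. It starts at no more than $3n/2$ and stays at least $n\mu_*/2$. Hence $\sum\alpha\le8\log(3/\mu_*)\le16T$.

Since $\|\pi\|\le Rn$, the step sizes are bounded away from zero, so there are finitely many inner iterations. The bound $\mu\ge\mu_*$ limits the number of outer iterations to $\mathbf O(T)$. □

By (10), a step is short only if $\kappa$ or $\|\pi\|$ is large. We therefore estimate the total
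$$S=\sum\alpha\|\pi\|.$$
We first show that, on average, $p$ is close to a multiple of $e$. Write
$$p=-(\bar w-1)e+g,\qquad g=-(w-\bar we)+(\kappa-1)(e-w)^+.$$

**Lemma 4.** *We have $\sum\alpha\|g\|^2\le8R^3n+9R^4\gamma^2S$.*

*Proof.* By (11), $\sum\alpha(\alpha\|\pi\|)^2\le\gamma^2S$. Convexity of the square turns (12) into
$$\phi_+^2\le(1-\alpha\kappa)\phi^2+\frac\alpha\kappa(\alpha\|\pi\|)^2.$$
Since $\phi$ starts at zero and does not increase at a $\mu$-update, summation gives
$$\sum\alpha\kappa^2\phi^2\le\gamma^2S.\tag{13}$$
Consequently, the vector $f=(\kappa-1)(e-w)^++\alpha\pi$ satisfies $\sum\alpha\|f\|^2\le4\gamma^2S$.

Let $\zeta=\|w/\bar w-e\|$. This quantity is unaffected by $\mu$-updates, and initially $\zeta^2\le4n$. We have $w_+=(1-\alpha)w+\alpha e+\alpha f$ and $e^Tf\ge0$, so
$$1\le(1-\alpha)\bar w+\alpha\le\bar w_+\le R.$$
Projecting $w_+$ orthogonally to $e$, we find
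$$\zeta_+\le\frac{(1-\alpha)\bar w\zeta+\alpha\|f\|}{\bar w_+}\le\Big(1-\frac\alpha R\Big)\zeta+\alpha\|f\|.$$
By convexity, $\zeta_+^2\le(1-\alpha/R)\zeta^2+\alpha R\|f\|^2$. Summation gives
$$\sum\alpha\zeta^2\le4Rn+4R^2\gamma^2S.$$
Since $\|g\|^2\le2R^2\zeta^2+2\kappa^2\phi^2$, this bound and (13) prove the lemma. □

**Lemma 5.** *We always have $S=\mathbf O(nT)$. If the problem is $\Gamma$-regular, then $S=\mathbf O(T+n\log(n\Gamma))$.*

*Proof.* The first claim follows from $\|\pi\|\le Rn$ and Lemma 3.

For the second, put $D^2=e^T(wa^2)$, so that $\|a\|\le\sqrt2D$. By (9),
$$\pi=(\bar w-1)a-ag-wa^2.$$
Since $e^T\pi\ge0$ and $\|a\|\|g\|\le\frac12D^2+\|g\|^2$, we have $\frac12D^2\le(\bar w-1)e^Ta+\|g\|^2$. Dividing by $\bar w-1\in[1,R]$ yields
$$D^2\le2R\big(e^Ta+\|g\|^2\big).$$
The same expression for $\pi$ now gives
$$\|\pi\|\le R\|a\|+\|a\|\|g\|+D^2\le R^2+2D^2+\|g\|^2\le R^2+4Re^Ta+5R\|g\|^2.$$
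Multiply by $\alpha$, sum, and use Lemmas 3 and 4:
$$S\le16R^2T+4R\sum\alpha e^Ta+40R^4n+45R^5\gamma^2S.\tag{14}$$
The coefficient of $S$ on the right is $9/(5R)<\frac12$.

It remains to bound $\sum\alpha e^Ta$. By (2), the ratios $x_i/x_i(\mu)$ and $s_i/s_i(\mu)$ are at most $(R+1)n$, and their product is $w_i\ge\frac12$. By (8), every coordinate of $z$ is therefore within a factor $\Gamma'=3Rn\Gamma$ of the corresponding coordinate of $\hat z(\mu)$.

A step multiplies $z_i^{\rm I}$ by $1-\alpha a_i$, so
$$\alpha a_i\le\log\big(z_i^{\rm I}/(z_+)_i^{\rm I}\big).$$
For fixed $i$, the iterations form at most two consecutive blocks, according to whether $i\in B(\mu)$. On each block, $\hat z_i^{\rm I}$ is constant and the logarithms telescope to at most $2\log\Gamma'$. Hence $\sum\alpha e^Ta\le4n\log\Gamma'$, and (14) completes the proof. □

## 5 Iteration complexity

**Theorem 1.** *Fix $\theta\in(0,1)$ and let $1\le\kappa\le\sqrt n$. Algorithm 1 with the KF $\psi_\kappa$ returns an $\varepsilon$-solution. Its total number $J$ of inner iterations satisfies the following bounds, with constants depending only on $\theta$.*

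1. *For every $\xi$ with $\|\xi\|_\infty\le\frac12$, we have $J=\mathbf O\big(\frac n\kappa\log\frac n\varepsilon\big)$.*
2. *If the cost is $\sigma$-smoothed, then*
$$\mathbb E\,J=\mathbf O\Big(\kappa\log\frac n\varepsilon+\frac n\kappa\log\frac n\sigma\Big).$$

*Proof.* By (10), $\gamma=\alpha\kappa+\alpha\|\pi\|/\kappa$ in each inner iteration. Summing gives
$$\gamma J\le16\kappa T+S/\kappa.$$
The first item follows from $S=\mathbf O(nT)$ and $\kappa\le n/\kappa$.

By Lemmas 2 and 5, for each $\varrho\in(0,1]$ we have
$$S=\mathbf O\Big(T+n\log\frac{nT}\sigma+n\log\frac1\varrho\Big)$$
with probability at least $1-\varrho$. Integrating this tail bound gives $\mathbb E\,S=\mathbf O(T+n\log\frac{nT}\sigma)$. Since $n\log T\le n\log n+T$, the second item follows. □

**Corollary 1.** *Let the cost be $\sigma$-smoothed, and let $\kappa$ be the point of $[1,\sqrt n]$ nearest to $\big(n\log\frac n\sigma/\log\frac n\varepsilon\big)^{1/2}$. Then*
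$$\mathbb E\,J=\mathbf O\Big(\sqrt{n\log\frac n\sigma\log\frac n\varepsilon}+\log\frac n\varepsilon\Big).$$

*Proof.* If $\sigma\le\varepsilon$, then $\kappa=\sqrt n$ and the first item of Theorem 1 applies. Otherwise, use the second item. □

**Remark 1.** For $\kappa=1$, the KF is the classical logarithmic one. Theorem 1 then replaces the classical large-update bound $\mathbf O(n\log\frac n\varepsilon)$ by the expected bound $\mathbf O(n\log\frac n\sigma+\log\frac n\varepsilon)$.

## 6 Adaptive barrier updates

We now let $\theta$ vary. This removes the additive term in Corollary 1, and $\sigma$ no longer needs to be known. In this section, $\mu_*=\varepsilon/(2n)$ and $T=\log\frac{2n}\varepsilon$, and all implied constants are absolute. Let $\mathcal N(\beta,\mu)$ be the set of strictly feasible pairs with $\|xs/\mu-e\|\le\beta$.

**Algorithm 2** (the predictor-corrector scheme of [11], preceded by centering).

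1. Set $(x,s):=(e,e+\xi)$, $\mu:=1$ and $K:=\lceil4\sqrt n\,\rceil$. For $k=1,\dots,K$, take a full Newton step with $p=e+(1-k/K)\xi-w$.
2. While $\mu>\mu_*$:
   - solve (3) with $p=-w$;
   - take the largest $\theta\in(0,1-\mu_*/\mu]$ with $8\theta^2\|\pi\|\le1-\theta$;
   - set $z:=z+\theta\Delta z$ and $\mu:=(1-\theta)\mu$;
   - take a full Newton step with $p=e-w$.

We recall the standard analysis. By (4) and (5), if $w\ge\beta e$ and $\|p\|<\beta$, then a full step is strictly feasible and
$$\|w_+-w-p\|\le\|p\|^2/(2\beta).$$
In Step 1, consecutive targets differ by at most $\frac18$ in norm. Taking $\beta=\frac38$ and $\|p\|\le\frac14$, we see inductively that each iterate is within $\frac18$ of its target. So Step 1 ends in $\mathcal N(\frac18,1)$.

By (4), the predictor moves a point of $\mathcal N(\frac18,\mu)$ into $\mathcal N(\frac14,(1-\theta)\mu)$, with positive products along the step. The corrector then restores the radius $\frac18$. Hence the output is an $\varepsilon$-solution.

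From now on, "iteration" means a pass through Step 2 other than the last. In every iteration,
$$1-\theta=8\theta^2\|\pi\|.\tag{15}$$
Since $\|\pi\|\le n$ by (5), we have $\theta\ge1/(4\sqrt n)$. Thus Algorithm 2 always takes $\mathbf O(\sqrt n\,T)$ Newton steps.

Let $a(z,B)$ denote the vector $a$ for the predictor at $z$. By (9),
$$\pi=wa(e-a).\tag{16}$$

**Lemma 6.** *Let $z\in\mathcal N(\frac14,\mu)$.*

1. *If $z'\in\mathcal N(\frac14,\mu)$, then $z/2\le z'\le2z$ and $\|z'/z-e\|\le2$.*
2. *For every $B$ and every $\tilde z\in\mathcal Z$,*
$$\|a(z,B)\|\le2\big(\|\tilde z^{\rm I}/z^{\rm I}-e\|+\|\tilde z^{\rm II}/z^{\rm II}\|\big).$$

*Proof.* Put $\lambda=x'/x$, $w'=x's'/\mu$ and $u=|\lambda-e|/\sqrt\lambda$. The number $(x_i'-x_i)(s_i'-s_i)/\mu$ equals both
$$(1-1/\lambda_i)(w_i'-w_i)-w_iu_i^2\qquad\text{and}\qquad(\lambda_i-1)(w_i'-w_i)-w_i'u_i^2.$$
Use the first form if $\lambda_i\ge1$ and the second otherwise. In either case, the number is at most $u_i|w_i'-w_i|-\frac34u_i^2$. By (1), $\frac34\|u\|^2\le\frac12\|u\|$, so $\|u\|\le\frac23$. Hence $\frac12\le\lambda_i\le2$ and $\|\lambda-e\|\le1$. The same holds for $s'/s$, which proves the first item.

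For the second, put $f=e-\tilde z^{\rm I}/z^{\rm I}$ and $g=\tilde z^{\rm II}/z^{\rm II}$. The two parts of $z+\Delta z$ are $z^{\rm I}(e-a)$ and $z^{\rm II}a$. Applying (1) to $z+\Delta z-\tilde z$ gives
$$\sum_iw_i(f_i-a_i)(a_i-g_i)\ge0.$$
Equivalently, $\|v(a-\frac{f+g}2)\|\le\|v\frac{f-g}2\|$. So $\|va\|\le\|vf\|+\|vg\|$, and the claim follows from $\frac34\le w_i\le\frac54$. □

Put $\rho=\log\mu$. An iteration covers a $\rho$-interval of length $h=-\log(1-\theta)$. We call it *short* if $\theta\le1/200$.

**Lemma 7.** *If the problem is $\Gamma$-regular, then $\sum_{\rm short}1/h=\mathbf O(n\log\Gamma)$.*

*Proof.* Put $D(\mu)=\|a(z(\mu),B(\mu))\|$. On the central path, $dz/d\rho=-\Delta z$, so $a=\frac d{d\rho}\log z^{\rm I}$ wherever $B(\mu)$ is locally constant. By (5) and (16), $\|a\|^2\le e^Ta$ on the path. Integrating each $a_i$ separately before and after $i$ enters $B(\mu)$, and using (8), we obtain
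$$\int_{-T}^0D^2\,d\rho\le4n\log\Gamma.\tag{17}$$

Consider an iteration starting at $z\in\mathcal N(\frac18,\mu)$, and let $\nu\in[(1-\theta)\mu,\mu]$. We claim that $\theta(1+D(\nu))>1/100$. Suppose not, and use the partition $B(\nu)$.

Let $\Delta$ be the predictor direction at $z(\nu)$, and put $\lambda=\mu/\nu-1\le2\theta$. The point $z'=z(\nu)-\lambda\Delta$ satisfies
$$\|z'/z(\nu)-e\|_\infty\le\tfrac1{50},\qquad\|x's'/\mu-e\|\le\lambda^2(1+D(\nu))^2\le\tfrac14.$$
So the first item of Lemma 6 applies to $z$ and $z'$. In particular, $(1+\lambda)z(\nu)\le3z$.

For $\tilde z=z(\nu)+\Delta$, it follows that $(\tilde z-z')^{\rm I}/z^{\rm I}$ and $\tilde z^{\rm II}/z^{\rm II}$ both have norm at most $3D(\nu)$. The two items of Lemma 6 then give
$$\|a(z,B(\nu))\|\le4+12D(\nu).$$
By (15) and (16), $1-\theta\le9\big(12\theta(1+D(\nu))\big)^2<\frac12$. This contradicts $\theta\le1/100$ and proves the claim.

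In a short iteration we therefore have $D\ge1/(200\theta)\ge1/(200h)$ on the whole interval covered. That interval contributes at least $1/(200^2h)$ to (17). □

The optimal set contains a point with at most $r$ positive coordinates. Indeed, starting from any optimal solution, we can shrink the support while keeping $Ax$ and $Qx$ fixed, until the corresponding columns of $\binom AQ$ are independent. This preserves the optimality conditions. We take such a point as $x^*$.

**Lemma 8.** *Let the problem be $\Gamma$-regular, and put $H_0=2\log(504\sqrt n\,\Gamma^2)$. There is a set $\mathcal E\subset[-T,0]$ of at most $3r+2$ points, including both endpoints, with the following property. Every iteration that starts at distance $H\ge H_0$ from $\mathcal E$ has $h\ge H/2$.*

*Proof.* The at most $r$ values $\log x_i^*$ that lie in $(-T,0)$ cut this interval into segments. On each segment, $B$ and $\hat z^{\rm I}$ are constant and $\hat z^{\rm II}$ is proportional to $\mu$.

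Two positive semidefinite forms with positive definite sum can be diagonalized simultaneously. So, for each segment, there are coordinates $u_1,\dots,u_n$ on $\mathcal L$ in which
$$\|u^{\rm I}/\hat z^{\rm I}\|^2=\sum_j\alpha_ju_j^2,\qquad\|u^{\rm II}/\hat z^{\rm II}\|^2=\mu^{-2}\sum_j\beta_ju_j^2,$$
where $\alpha_j,\beta_j\ge0$ and $\alpha_j+\beta_j>0$. Put $\rho_j=\frac12\log(\beta_j/\alpha_j)\in[-\infty,\infty]$. Let $\mathcal E$ consist of the endpoints of all segments and of those $\rho_j$ that lie in the interior of their own segment.

To count the latter, consider the quadratic form
$$q(u)=\|u^{\rm I}/\hat z^{\rm I}\|^2-\|u^{\rm II}/\hat z^{\rm II}\|^2\qquad\text{on }\mathcal L.$$
On a segment, its positive index of inertia is $\#\{j:\rho_j<\rho\}$. As $\rho$ decreases, this index drops by one at each $\rho_j$.

Start at $\rho=0$ with $B=\emptyset$. The index is then at most $r$, because $q\le0$ on the $(n-r)$-dimensional subspace $\{(u,0):Au=0,\ Qu=0\}$. Adding an element to $B$ changes $q$ by a difference of two squares, which raises the index by at most one. At most $r$ elements are ever added. Hence there are at most $2r$ interior points $\rho_j$ in total, and $|\mathcal E|\le3r+2$.

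Now let an iteration start at $z\in\mathcal N(\frac18,\mu)$, with $\rho$ at distance $H\ge H_0$ from $\mathcal E$. Put $\omega=\exp(-H)$. Then $\rho-H$ lies in the same closed segment as $\rho$, and $|\rho_j-\rho|\ge H$ for all $j$.

Write $\hat z=\hat z(\mu)$. By Lemma 6 and (8), $z$ is within a factor $2\Gamma$ of $\hat z$. Also,
$$z(\omega\mu)^{\rm I}\le\Gamma\hat z^{\rm I},\qquad z(\omega\mu)^{\rm II}\le\omega\Gamma\hat z^{\rm II}.$$
Thus $u=z-z(\omega\mu)\in\mathcal L$ satisfies $\|u/\hat z\|\le3\sqrt n\,\Gamma$.

Split $u=u'+u''$, where $u'$ contains the coordinates with $\rho_j>\rho$. The diagonal representation shows that $\|(u')^{\rm I}/\hat z^{\rm I}\|$ and $\|(u'')^{\rm II}/\hat z^{\rm II}\|$ are both at most $3\sqrt n\,\Gamma\omega$. Apply the second item of Lemma 6 to $\tilde z=z-u'=z(\omega\mu)+u''$:
$$\|a\|\le2\cdot2\Gamma\cdot(3+1+3)\sqrt n\,\Gamma\omega=28\sqrt n\,\Gamma^2\omega\le\frac{\sqrt\omega}{18}.$$
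By (15) and (16), $1-\theta\le9\|a\|(1+\|a\|)\le\sqrt\omega$. This means $h\ge H/2$. □

**Theorem 2.** *For every $\xi$ with $\|\xi\|_\infty\le\frac12$, Algorithm 2 returns an $\varepsilon$-solution in $\mathbf O(\sqrt n\log\frac n\varepsilon)$ Newton steps. If the cost is $\sigma$-smoothed, the expected number of Newton steps is*
$$\mathbf O\left(\min\left\{\sqrt{n\log\frac n\sigma\log\frac n\varepsilon},\ \ \sqrt{nr}\,\Big(\log\frac n\sigma+\log\log\frac{2n}\varepsilon\Big)\right\}\right).$$

*Proof.* The first claim was proved after (15). Suppose that the problem is $\Gamma$-regular with $\Gamma\ge n$, and put
$$\Lambda=\log(\Gamma T),\qquad M=\min\{T,r\Lambda\}.$$
Then $H_0=\mathbf O(\Lambda)$. We count three kinds of iterations.

*Iterations starting at distance at least $H_0$ from $\mathcal E$.* Each has $h\ge1$, so there are at most $T$ of them. Now consider the interval between two consecutive points of $\mathcal E$. By Lemma 8, an iteration of this kind in the upper half multiplies the distance from the upper end by at least $\frac32$. One in the lower half at least halves the distance to the lower end, or passes that end. These distances lie in $[1,T]$, so each interval contains $\mathbf O(\log(2T))$ such starting points. The total is $\mathbf O(M)$.

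*Other iterations that are not short.* Their starting points are at least $1/200$ apart and lie in $[-T,0]$ within distance $H_0$ of $\mathcal E$. So there are $\mathbf O(M)$ of them.

*Short iterations.* By Lemma 8, the intervals they cover lie within distance $H_0+1$ of $\mathcal E$. Hence $\sum_{\rm short}h=\mathbf O(M)$. By the Cauchy–Schwarz inequality and Lemma 7, their number is at most
$$\Big(\sum_{\rm short}h\Big)^{1/2}\Big(\sum_{\rm short}\frac1h\Big)^{1/2}=\mathbf O\big(\sqrt{n\Lambda M}\big).$$

Since $1\le M\le n\Lambda$, the total number of Newton steps, including Step 1, is $\mathbf O(\sqrt{n\Lambda M})$.

Let $\ell=\log(nT/\sigma)\ge1$. By Lemma 2, we may take $\Lambda\le\ell\,(5+\log\frac1\varrho)$ with probability at least $1-\varrho$. Integrating the tail bound shows that the expected number of steps is
$$\mathbf O\big(\min\{\sqrt{n\ell T},\ \sqrt{nr}\,\ell\}\big).$$
It remains to replace $\ell$ by $\log\frac n\sigma$ in the first term. If $T\le(n/\sigma)^2$, then $\ell\le3\log\frac n\sigma$. Otherwise $\ell\le\frac32\log T$ and $\sqrt r\le T^{1/4}$, so the second term is already $\mathbf O(\sqrt{nT})$. □

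The algorithm can also supply the perturbation itself. This gives a result with no randomness in the data.

**Corollary 2.** *Consider any CQP problem for which $x=s=e$ is feasible, and let $0<\delta\le\sigma\le1$. There is a randomized algorithm that always returns a strictly feasible triple for this problem such that*
$$x_i\le\delta\quad\text{or}\quad s_i\le\sigma\qquad(i=1,\dots,n).$$
*Its expected number of Newton steps is*
$$\mathbf O\left(\min\left\{\sqrt{n\log\frac n\sigma\log\frac n\delta},\ \ \sqrt{nr}\,\Big(\log\frac n\sigma+\log\log\frac{2n}\delta\Big)\right\}\right).$$

*Proof.* Draw $\xi$ uniformly from $[-\sigma/2,0]^n$, so that the perturbed cost is $(\sigma/2)$-smoothed. Run Algorithm 2 with $\varepsilon=\sigma\delta/2$, and let $(x,y,s')$ be its output.

Then $(x,y,s'-\xi)$ is strictly feasible for the original problem. If $x_i>\delta$, then $s_i'\le\sigma/2$, and so $s_i'-\xi_i\le\sigma$. Since $\varepsilon\ge\delta^2/2$, Theorem 2 gives the stated bound. □

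Reaching the same accuracy through the classical bound, with $\varepsilon=\sigma\delta$, costs $\mathbf O\big(\sqrt n\,(\log\frac n\sigma+\log\frac n\delta)\big)$ steps. Corollary 2 replaces the arithmetic mean of the two logarithms by their geometric mean.

## 7 Concluding remarks

For CQP problems normalized so that $x=s=e$ is feasible, smoothing the cost alone changes how the iteration count depends on the accuracy. With adaptive updates, the factor $\log\frac n\varepsilon$ is replaced in expectation by $\sqrt{\log\frac n\sigma\log\frac n\varepsilon}$, and the dependence on $\varepsilon$ becomes doubly logarithmic at very high accuracy. The first of these bounds also holds for fixed large updates, up to an additive $\log\frac n\varepsilon$.

Both proofs rest on Lemma 2: up to a moderate factor, each coordinate of the central path changes its behavior only once. We have not proved matching lower bounds, optimized the constant in (10), or carried out numerical tests. Whether the hyperbolic KF of [5] admits a similar analysis remains open.

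## References

[1] W. Ai, S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim. **16** (2005) 400–417.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L.A. Végh, *Interior point methods are not worse than simplex*, SIAM J. Comput. (2025), arXiv:2206.08810.

[3] Y.Q. Bai, M. El Ghami, C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. **15** (2004) 101–128.

[4] R. Beier, B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. **35** (2006) 855–881.

[5] Y. Bouhenache, W. Chikouche, I. Touil, S. Fathi-Hafshejani, *Complexity analysis of primal-dual interior-point methods for convex quadratic programming based on a new twice parameterized kernel function*, J. Math. Model. **12** (2024) 247–265.

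[6] B. Cui, H. Li, X. Miao, *Extending Tardos's theorem to separable convex quadratic programming*, arXiv:2610.07465, 2026.

[7] D. Dadush, S. Huiberts, B. Natura, L.A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, Math. Program. **204** (2024) 135–206.

[8] J. Dunagan, D.A. Spielman, S.-H. Teng, *Smoothed analysis of condition numbers and complexity implications for linear programming*, Math. Program. **126** (2011) 315–350.

[9] F. Granot, J. Skorin-Kapov, *Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm*, Math. Program. **46** (1990) 225–236.

[10] J.A. Kelner, D.A. Spielman, *A randomized polynomial-time simplex algorithm for linear programming*, Proc. 38th ACM Symposium on Theory of Computing (2006) 51–60.

[11] S. Mizuno, M.J. Todd, Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res. **18** (1993) 964–981.

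[12] R.D.C. Monteiro, I. Adler, *Interior path following primal-dual algorithms. Part II: Convex quadratic programming*, Math. Program. **44** (1989) 43–66.

[13] R.D.C. Monteiro, T. Tsuchiya, *A new iteration-complexity bound for the MTY predictor-corrector algorithm*, SIAM J. Optim. **15** (2005) 319–347.

[14] Yu. Nesterov, A. Nemirovski, *Primal central paths and Riemannian distances for convex sets*, Found. Comput. Math. **8** (2008) 533–560.

[15] J. Peng, C. Roos, T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[16] D.A. Spielman, S.-H. Teng, *Smoothed analysis of termination of linear programming algorithms*, Math. Program. **97** (2003) 375–404.

[17] S.A. Vavasis, Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program. **74** (1996) 79–120.

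[18] Y. Ye, K. Anstreicher, *On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP*, Math. Program. **62** (1993) 537–551.

[19] *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.
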